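# How Much of a Cycle Must a Learner Remember? Minimax Regret, Storage and Gradients for Cyclical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that faces a periodic data stream can track the current optimum, keep one model for each part of the cycle, or expand its model in a Fourier series. We determine the best that any method can do. For smooth, strongly convex risks whose dependence on time has $N$ harmonics and amplitude $A$, we find the minimax dynamic regret up to logarithmic factors. It is an explicit function of $N$, $A$, the number of samples $n$, the number of cycles $K$, the number $S$ of model-sized vectors that can be stored, and the number $q$ of gradient evaluations per sample.

With one gradient per sample, the best of three classical baselines is already optimal, and a single harmonic forces regret $n^{1/3}$. With two or more, a new method, multilevel gradient forecasting, does far better. For a single harmonic and $S\le n/K$, its regret is $1+K/(S\min\{q,S\})$ up to logarithms, however many samples a cycle contains. A matching lower bound holds for every $q$, including learners that see whole samples and have unlimited computation. We also answer, in this setting, a question of Yang et al. (2022): the advantage of learning a cycle over tracking it is governed by the single index $A^2n/N$.

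## 1. Introduction

Data produced by people follow the clock. The requests that reach a recommender system, and the devices available for federated training, change during the day and recur on the next. A model trained on such a stream should profit from earlier cycles. It can do so only through what it has kept from them, and in a large system every additional copy of the model is costly. Yang et al. (2022) proposed Fourier learning for this reason, aiming at vanishing error without a model for every hour. This paper asks how much storage and computation that aim requires.

**Problem setup.** We measure time in cycles. Samples arrive during $[0,K)$, with $K\in\mathbb N$, at the points of a Poisson process of rate $\Gamma\ge1$. Their expected number is $n=\Gamma K\ge2$. A sample $z$ that arrives at time $t$ is drawn independently from $\mathcal D_t=\mathcal D_{t+1}$. Models belong to a closed convex set $\mathcal W\subset\mathbb R^d$ that contains $0$ and has diameter at most $1$. Write
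$$F_t(w)=\mathbb E_{z\sim\mathcal D_t}\ell(w;z),\qquad w_t^*=\operatorname*{argmin}_{w\in\mathcal W}F_t(w),\qquad e_t(w)=F_t(w)-F_t(w_t^*).$$
At time $t$ the learner serves a model $w_t\in\mathcal W$ computed from earlier arrivals. Its dynamic regret is
$$\mathrm{Reg}=\mathbb E\sum_{\text{arrivals }t}e_t(w_t)=\Gamma\int_0^K\mathbb E\,e_t(w_t)\,\mathrm dt. \tag{1}$$

**Motivation.** Suppose that $\mathcal D_t$ has few harmonics. One would hope for a regret comparable to that of i.i.d. data. However, the minimizer is a nonlinear function of the distribution, so the path $w_t^*$ may need many harmonics even when $\mathcal D_t$ has one. Methods that represent this path pay for its roughness. The gradient $\nabla F_t(w)$ at a fixed $w$ is linear in $\mathcal D_t$ and inherits its spectrum. This suggests forecasting gradients rather than models.

### 1.1. Related Works

**Learning a periodic model.** The pluralistic approach (Eichner et al., 2019) keeps a model for each block of the cycle. Fourier learning (Yang et al., 2022) trains a truncated Fourier expansion of the model and converges to the best expansion of that order. Its authors leave open how the degree of oscillation determines its advantage over online learning. Expansions of the model also underlie the dynamic regret bounds of Zhang et al. (2023) and the solution-path method of Dong et al. (2025). All these guarantees depend on how well the optimal path can be approximated.

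**Tracking.** Besbes et al. (2015) and Cutler et al. (2023) study stochastic optimization under drift. In our notation, the tracking error of Cutler et al. corresponds to regret $(ANK)^{2/3}n^{1/3}$. Faster rates are available when the minimizer or comparator has higher-order smoothness in time (Kamijima et al., 2025; Wang et al., 2026). In our setting the minimizer is only Lipschitz.

**Variance reduction.** Our method combines several known ideas. Evaluating one sample at two points comes from SVRG and its streaming and nested versions (Johnson & Zhang, 2013; Frostig et al., 2015; Zhou et al., 2018). Spending fewer samples on finer corrections comes from multilevel Monte Carlo for parametric integration (Heinrich, 2001). Using one objective to precondition a similar one comes from Shamir et al. (2014). We also use classical Legendre kernels (Tsybakov, 2009).

**Memory lower bounds.** Chen et al. (2022) bound the memory needed to retain earlier tasks in continual learning. Our learner need not retain anything, because every phase returns with fresh data, and the lower bound must account for this relearning. Like Steinhardt & Duchi (2015), we bound the information that the learner's state can hold. We then apply an Assouad-type argument.

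### 1.2. Our Contributions

We characterize the minimax regret on cyclical data jointly in storage, gradient budget, bandwidth and amplitude (Theorem 3). To our knowledge, no such characterization was known. The upper bound comes from a streaming method that remembers the coarse structure of the cycle and rebuilds the fine structure shortly before it is needed (Theorem 9). The lower bounds show that this division is optimal for every gradient budget $q\ge2$, and that one gradient per sample cannot achieve it (Theorem 11). Corollary 4 answers the question of Yang et al. (2022) on the degree of oscillation.

## 2. The Minimax Regret on Cyclical Data

Fix $\mu\in(0,1/4]$, an integer $N\ge1$ and an amplitude $A\in(0,1]$.

**Assumption 1.** *(i) Each $\ell(\cdot;z)$ has a $1$-Lipschitz gradient on $\mathcal W$, and $\mathbb E_{z\sim\mathcal D_t}\|\nabla\ell(w;z)\|^2\le1$ for all $t$ and $w\in\mathcal W$. (ii) Each $F_t$ is $\mu$-strongly convex on $\mathcal W$. (iii) For each $w\in\mathcal W$, the map $t\mapsto\nabla F_t(w)$ is a trigonometric polynomial of period $1$ and degree at most $N$ that stays within distance $A$ of its mean.*

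The degree condition holds whenever $\mathcal D_t$ itself has $N$ harmonics. For example, a day–night mixture $\cos^2(\pi t)\mathcal D_{\rm day}+\sin^2(\pi t)\mathcal D_{\rm night}$ has $N=1$. Part (i) implies $e_t\le1$ on $\mathcal W$.

**Definition 2** (Learners). *Let $b=\lceil30\log_2(nd)\rceil$. A $(q,S)$-learner knows $\mathcal W$ and the parameters above, and has a clock and private randomness. At each arrival it may evaluate $\nabla\ell(\cdot;z)$ at $q$ adaptively chosen points. If $q=\infty$, it sees the whole function $\ell(\cdot;z)$. Between arrivals it keeps at most $Sdb$ bits, the size of $S$ models with $b$-bit coordinates. Its computation is otherwise unrestricted.*

Online gradient descent and the pluralistic approach have $q=1$. So does Fourier learning with a model $w(t)=\sum_k\alpha_k\phi_k(t)$, because the gradient with respect to $\alpha_k$ is $\phi_k(t)\nabla\ell(w(t);z)$.

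Let $\mathcal R_q(S)$ be the smallest regret that a $(q,S)$-learner can guarantee under Assumption 1. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polynomial in $\log(nd)$ and $1/\mu$.

**Theorem 3** (Minimax regret). *There is a $\Lambda=\tilde O(1)$ such that the following holds for $d\ge4N$ and $S\ge\Lambda$.*

- *If $2\le q\le\infty$ and $S\ge\Lambda N$, then*
$$\mathcal R_q(S)=\tilde\Theta\left(1+\min\{A^2n,\,N\}+\frac{n\,(AN/S)^2}{1+\Gamma\min\{q/S,\;1/N\}}\right). \tag{2}$$
- *If $2\le q\le\infty$ and $S\le N/\Lambda$, then*
$$\mathcal R_q(S)=\tilde\Theta\big(1+\min\{A^2n,\,NK\}\big). \tag{3}$$
- *If $q=1$, then*
$$\mathcal R_1(S)=\tilde\Theta\Big(1+\min\big\{A^2n,\;\;(ANK)^{2/3}n^{1/3},\;\;(AN)^{2/3}n^{1/3}+n(AN/S)^2\big\}\Big). \tag{4}$$

*The upper bounds hold in every dimension.*

The proof is given in Appendix H. In the last term of (2), the numerator is the error of describing the cycle by $S$ models. The denominator counts the fresh samples per cycle that can be used to refine one of them.

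The three terms of (4) are attained by ignoring time, by tracking, and by the pluralistic approach. In the worst case, no method with one gradient per sample improves on the best of these by more than logarithmic factors.

### 2.1. Discussions

**The degree of oscillation.** To measure the value of learning the cycle, we compare a learner that has no room for it with one that has unlimited storage.

**Corollary 4.** *Let $\chi=A^2n/N$, $d\ge 4N$ and $\Lambda\le S\le N/\Lambda$. Then*
$$\frac{\mathcal R_q(S)}{\mathcal R_q(\infty)}=\begin{cases}\tilde\Theta\big(\min\{1+\chi,\,K\}\big),&q\ge2,\\[2pt] \tilde\Theta\big(\min\{1+\chi,\,K\}^{2/3}\big),&q=1.\end{cases}$$

This follows by substituting $A^2n=N\chi$ and $(AN)^{2/3}n^{1/3}=N\chi^{1/3}$ into (2)–(4). The index $\chi$ is the oscillation energy per harmonic over the whole stream. Periodicity is worthless when $\chi\le1$. Its value then grows with $\chi$ and saturates at $\chi=K$, where one cycle suffices to detect the oscillation.

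**Example 1.** *Let $N=A=1$ and $\Lambda\le S\le\Gamma$. Up to logarithmic factors, Theorem 3 gives the following.*

| Gradients per sample | Minimax regret |
|---|---|
| $1$ | $n^{1/3}+\min\{n/S^2,\;K\Gamma^{1/3}\}$ |
| $2$ | $1+K/S$ |
| $2\le q\le S$ | $1+K/(qS)$ |
| $q\ge S$, or the whole sample | $1+K/S^2$ |

The second gradient removes all polynomial dependence on the data rate $\Gamma$. This matters most when there are few cycles with very many samples each, as in the production system of Yang et al. (2022). No amount of computation removes the need for storage: polylogarithmic regret requires about $\sqrt K$ stored models, even for one harmonic.

## 3. Multilevel Gradient Forecasting

Let $|t-s|$ denote the distance between the phases of $t$ and $s$ on the circle $\mathbb R/\mathbb Z$. Let $\Pi$ be the projection onto $\mathcal W$, and let $\nu=2\pi AN/\mu$. The method uses the following consequences of limited bandwidth.

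**Lemma 5.** *Under Assumption 1, $\|w_t^*-w_s^*\|\le\nu|t-s|$. Moreover, let $g(t)=\nabla F_t(w)-\nabla F_t(w')$ and $\sigma=\|w-w'\|$, or let $g(t)=\nabla F_t(0)$ and $\sigma=1$. Then $\|g^{(k)}(t)\|\le(2\pi N)^k\sigma$ for all $k\ge0$.*

The proof is given in Appendix A.

### 3.1. Architecture

We divide time into nested cells. Each cell holds an *anchor*, which approximates the minimizer on that cell. It also holds a polynomial in $t$ that forecasts the difference between the gradients at its anchor and at its parent's anchor.

On a cell of length $h$, these anchors are about $\nu h$ apart. One pass supplies about $\Gamma h$ samples, so the forecast has squared error about $\nu^2h/\Gamma$. Finer cells are therefore easier to learn. Only the coarse ones need data from many cycles, and only they have to be remembered.

**Parameters.** Let $r=\lceil\log_2n\rceil$, let $\rho$ be the power of two in $[5r^2,10r^2)$, and set
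$$\kappa=\frac1{2\rho},\qquad\eta=\frac{\mu\kappa^2}{26},\qquad B=\frac{900\rho^4}{\mu^2},\qquad\gamma=\frac{\Gamma}{9r^2\rho}.$$
Let $H$ be the largest power of two with $2\pi N\rho H\le\eta$. Then $H=\tilde\Theta(1/N)$ and $\nu H\le1$.

**Cells.** For each power of two $T$ with $1/(2\Gamma)<T<K$, a separate tree serves the interval $[T,2T)$. There are at most $3r$ trees. Before the first interval we serve $0$.

A tree has levels $l=0,\dots,J$ with dyadic lengths $h_l$, and two integer parameters $C,p\ge1$. Its first levels, possibly none, are *persistent*, and the others are *transient*. Each cell has a left endpoint $\tau\in h_l\mathbb Z$ and two windows of time in which it is trained.

- A persistent cell is a periodic set $Q=[\tau,\tau+h_l)+\mathbb Z$ with $\tau\in[0,1)$. Its *anchor window* is $Q\cap[2lC,(2l+1)C)$. Its *fitting window* is $Q\cap[(2l+1)C,(2l+2)C)$. We put $m_l=\gamma Ch_l$.
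- A transient cell is an interval $Q=[\tau,\tau+h_l)\subset[T,2T)$. With $u=ph_l$, its anchor window is $[\tau-(4r^2+1)u,\;\tau-(2r^2+1)u)$. Its fitting window is $[\tau-(2r^2+1)u,\;\tau-u)$. We put $m_l=\gamma ph_l$. The cell is erased once $Q$ has passed.

The parent of a cell is the cell of the previous level that contains it.

**Two kinds of tree.** A *tracking tree* has only transient levels, with $p=1$ and $h_l=\rho^{-l}\min\{H,T/\rho\}$.

A *periodic tree* is available when $T\ge12r$, and depends on a resolution $h_*\in\{H,H/\rho,H/\rho^2,\dots\}$. It has $h_l=H$ for $l\le r$ and $h_l=H\rho^{r-l}$ for $l>r$. Level $l$ is persistent exactly when $h_l\ge h_*$. We take
$$C=\lfloor T/(12r)\rfloor,\qquad p=\min\{\lfloor q/2\rfloor,\;H/h_*\}.$$

In both kinds, $J$ is the largest index with $m_0,\dots,m_J\ge B$. If $m_0<B$, the tree is empty and serves $0$.

### 3.2. Training

Each arrival draws one of $9r^2\rho$ labels uniformly at random. A label specifies a tree, a level and a residue modulo $\rho$. The arrival is given to every cell of that tree and level whose index $\tau/h_l$ has that residue and one of whose windows contains the arrival time. Each cell thus receives a Poisson stream of rate $\gamma$, with expected count at least $m_l$ in each window.

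For each cell, let $x(\cdot)$ be the increasing affine map that sends its fitting window onto $[-1,1)$. For a persistent cell, $x$ acts on the phase. With $L_j$ the Legendre polynomials, define
$$\mathsf k(x,y)=\sum_{j=0}^{r-1}(2j+1)L_j(x)L_j(y).$$

---
**Algorithm 1** Multilevel gradient forecasting

*Training a cell of level $l\ge1$ with left endpoint $\tau$, whose parent has anchor $a'$ and forecast $G'$:*

1. Start from $v=a'$. For each sample $z$ received in the anchor window, update
$$v\leftarrow\Pi\Big(v-\eta\big[\nabla\ell(v;z)-\nabla\ell(a';z)+G'(\tau)\big]\Big).$$
The final $v$ is the anchor $a$.
2. For each sample $(t_i,z_i)$ received in the fitting window $W$, let $Y_i=\nabla\ell(a;z_i)-\nabla\ell(a';z_i)$. Accumulate the $r$ Legendre coefficients of
$$P(s)=\frac1{\gamma|W|}\sum_i\mathsf k\big(x(s),x(t_i)\big)Y_i.$$
The forecast of the cell is $G=G'+P$.

*Training a cell of level $0$:* set $a=0$, and run step 2 with $Y_i=\nabla\ell(0;z_i)$ and $G'=0$.

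*Serving at time $t\in[T,2T)$:* output $w_t=\Pi\big(a-G(t)\big)$, using the level-$J$ cell that contains $t$.

---

### 3.3. Convergence Analysis

A larger gradient budget helps by letting a transient cell train for $p$ times longer. Its anchor must then be computed far ahead of time, from samples with the wrong distribution. Stable extrapolation reaches only a fraction $1/r^2$ beyond a window, so each level shortens the lead time by the factor $\rho$ and must reduce the error by as much. The next lemma shows that step 1 does so.

**Lemma 6** (Anchors). *Condition on all arrivals before a cell's anchor window. Then*
$$\mathbb E\|a-w_\tau^*\|^2\le\kappa^2\|a'-w_\tau^*\|^2+\frac5{\mu^2}\|G'(\tau)-\nabla F_\tau(a')\|^2.$$

**Lemma 7** (Forecasts). *Condition on all arrivals before the fitting window of a level-$l$ cell $Q$. Let $g(s)=\nabla F_s(a)-\nabla F_s(a')$ and $\sigma=\|a-a'\|$. At level $0$, let $g(s)=\nabla F_s(0)$ and $\sigma=1$. Then for every $s\in Q$,*
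$$\mathbb E\|P(s)-g(s)\|^2\le144\,r^2\sigma^2/m_l.$$

**Lemma 8** (Error of a tree). *For a nonempty tree and every $t\in[T,2T)$ with $t<K$,*
$$\mathbb E\,e_t(w_t)=\tilde O\left(\kappa^{2J}+\nu^2h_J^2+\sum_{l=0}^J\frac{\kappa^{2l}+\nu^2h_l^2}{m_l}\right). \tag{5}$$

The proofs are given in Appendices B, C and D.

**Theorem 9** (Regret of multilevel gradient forecasting). *Let Assumption 1 hold. There is a $\Lambda=\tilde O(1)$ such that Algorithm 1 can be implemented as:*

- *a $(2,\Lambda)$-learner with $\mathrm{Reg}=\tilde O(NK)$;*
- *for every $q\ge2$ and $S\ge\Lambda N$, a $(q,S)$-learner with*
$$\mathrm{Reg}=\tilde O\left(N+\frac{n\,(AN/S)^2}{1+\Gamma\min\{q/S,\;1/N\}}\right).$$

The proof is given in Appendix E. Neither version needs to know $A$. The first is of interest even when $K=1$ and no phase recurs. For constant $A$ and $N$, it lowers the regret of tracking from $n^{1/3}$ to polylogarithmic, while storing polylogarithmically many vectors.

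## 4. Lower Bounds

All our lower bounds hide a row of signs in each of $m$ parts of the cycle. During one cycle, the learner knows only what it carried into the cycle and what that cycle's samples reveal.

**Lemma 10.** *Consider a $(q,S)$-learner and a family of problems indexed by $\theta\in\{\pm1\}^{m\times d'}$, each satisfying Assumption 1 with $\mu=1/4$. Suppose that:*

*(i) There are disjoint arcs $I_1,\dots,I_m$ of length $1/(100m)$ such that, when the phase of $t$ is in $I_j$, the last $d'$ coordinates $y_1,\dots,y_{d'}$ of $w_t^*$ satisfy $\theta_{ji}y_i\ge\delta/\sqrt{d'}$.*

*(ii) The learner's observations at an arrival are determined by a random variable whose law, given $\theta$, the time and the past, has Kullback–Leibler divergence at most $\iota$ from a reference law. The reference law may depend on the time and on the learner's state and randomness, but not on $\theta$.*

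*If $\min\{n\iota,\;Sdb+\Gamma\iota\}\le md'/8$, then $\mathrm{Reg}\ge n\delta^2/3200$ for some $\theta$.*

**Theorem 11.** *Let $d\ge4N$. Up to an absolute constant, $\mathcal R_q(S)$ is at least each of the following.*

*(a) For every $q$: $1+\min\{A^2n,N\}$, and also $\min\{A^2n,NK\}$ if $Sb\le N/224$.*

*(b) For every $q$ and every integer $m\ge\max\{N,32Sb\}$:*
$$\frac{n(AN/m)^2}{1+\Gamma\min\{q/m,\,1/N\}}.$$

*(c) For $q=1$: $n(AN/m)^2$, for every integer $m\ge N$ that satisfies either $m^3\ge A^2N^2n$, or both $m^3\ge A^2N^2\Gamma$ and $m\ge32Sb$.*

The proofs are given in Appendices F and G. In the hard instances every sample loss is smooth and strongly convex, the minimizers are interior, and $\mathcal D_t$ itself has $N$ harmonics. The storage limit is used only at the boundaries between cycles.

For (b) and (c), a band-limited drift carries the minimizer through $m\ge N$ small regions of parameter space, each with its own hidden row. This is how a distribution with few harmonics can require many stored models.

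## 5. Conclusion and Discussions

We determined how regret on cyclical data depends on storage, on the gradient budget, and on the bandwidth and amplitude of the oscillation. The optimal method uses the Fourier structure of the gradients, and it needs at least two of them per sample.

The results have limits. The logarithmic factors and the dependence on $\mu$ are not optimized, and we have not tested the method empirically. The lower bounds concern the worst case over smooth losses in dimension $d\ge4N$. They do not prevent Fourier learning from being efficient when the optimal path is analytic, as in well-conditioned unconstrained least squares. Non-convex risks and distributions that are only approximately periodic remain open.

# Appendix

## A. Proof of Lemma 5

Bernstein's inequality states that a real trigonometric polynomial $f$ of period $1$ and degree at most $N$ satisfies $\sup|f'|\le2\pi N\sup|f|$. It extends to vector-valued polynomials by taking inner products with unit vectors. Both choices of $g$ satisfy $\sup\|g\|\le\sigma$, so iterating the inequality proves the second claim.

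Applying the inequality to $\nabla F_t(w)$ minus its mean gives
$$\|\nabla F_t(w)-\nabla F_s(w)\|\le2\pi AN|t-s|. \tag{6}$$
Strong convexity and the two first-order optimality conditions give
$$\mu\|w_t^*-w_s^*\|^2\le\langle\nabla F_s(w_t^*)-\nabla F_s(w_s^*),\,w_t^*-w_s^*\rangle\le\langle\nabla F_s(w_t^*)-\nabla F_t(w_t^*),\,w_t^*-w_s^*\rangle.$$
Together with (6), this proves the first claim. ∎

## B. Proof of Lemma 6

### B.1. Properties of the schedule

**Depth.** We have $J\le2r$. A retained persistent level has $h_l\ge1/(\gamma C)\ge1/n$. A retained transient level has $h_l\ge1/(\gamma p)\ge1/n^2$, since either $p=1$, or the level of length $h_*$ is retained and $p\le1/h_*\le n$. As $\rho\ge8$, the length decreases at most $r$ times.

**Order.** A parent finishes training before its child starts.

- For two persistent levels, this is immediate from the definition.
- All persistent windows end by $2C(J+1)\le T/2$. Transient windows of a periodic tree start no earlier than $T-\rho H\ge T/2$.
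- A transient parent finishes by $\tau-\rho ph_l$, where $\tau$ and $h_l$ belong to the child, and $\rho\ge4r^2+1$.

The windows of a tracking tree start no earlier than $T-\rho h_0\ge0$. Every cell used at time $t$ finishes training before $t$. Hence the samples in each window are independent of the quantities with which that window starts.

**Proximity.** Transient levels satisfy $ph_l\le H$, and persistent levels satisfy $h_l\le H$. Every time $t$ in a window of a cell therefore satisfies
$$2\pi N|t-\tau|\le2\pi N\rho H\le\eta. \tag{7}$$

### B.2. The contraction

Let $w^*=w_\tau^*$, $D=\|a'-w^*\|$ and $E=\|G'(\tau)-\nabla F_\tau(a')\|$. Condition also on the arrival times in the anchor window. Consider a step from $v$ to $v^+$ with a sample $z\sim\mathcal D_t$. Put $X=\|v-w^*\|$ and
$$Z=\nabla\ell(v;z)-\nabla\ell(a';z)+G'(\tau)-\nabla F_\tau(w^*).$$
Since $w^*=\Pi(w^*-\eta\nabla F_\tau(w^*))$, we have $\|v^+-w^*\|\le\|v-w^*-\eta Z\|$. Smoothness gives $\|Z\|\le X+2D+E$.

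By Lemma 5 and (7), the vector $\nabla F_t(v)-\nabla F_t(a')$ is within $\eta\|v-a'\|\le\eta(X+D)$ of $\nabla F_\tau(v)-\nabla F_\tau(a')$. Hence
$$\big\|\mathbb E_zZ-\big(\nabla F_\tau(v)-\nabla F_\tau(w^*)\big)\big\|\le E+\eta(X+D).$$
Using strong convexity, then $2XE\le\frac\mu4X^2+\frac4\mu E^2$ and $2XD\le X^2+D^2$, and finally $\eta\le\mu/8$, we obtain
$$\begin{aligned}\mathbb E_z\|v^+-w^*\|^2&\le(1-2\eta\mu)X^2+2\eta XE+2\eta^2X(X+D)+3\eta^2(X^2+4D^2+E^2)\\&\le(1-\eta\mu)X^2+13\eta^2D^2+\frac{5\eta}\mu E^2.\end{aligned}$$

The number of steps is Poisson with mean $M\ge B$. Iterating the inequality and averaging over this number gives
$$\mathbb E\|a-w^*\|^2\le\Big(e^{-\eta\mu M}+\frac{13\eta}\mu\Big)D^2+\frac5{\mu^2}E^2.$$
Finally, $13\eta/\mu=\kappa^2/2$ and $e^{-\eta\mu M}\le1/(\eta\mu B)\le\kappa^2/2$. ∎

## C. Proof of Lemma 7

For $s\in Q$, let $x=x(s)$. If $Q$ is persistent, then $x\in[-1,1]$. If $Q$ is transient, then $s$ lies at most $2u$ beyond a window of length $2r^2u$, so $1\le x\le1+2/r^2$.

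The Legendre polynomials satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(x)|\le e^{j\operatorname{arccosh}x}$ for $x\ge1$. Since $\operatorname{arccosh}(1+2/r^2)\le2/r$, we have $|L_j(x)|\le e^2$ for $j<r$. For $y$ uniform on $[-1,1]$, orthogonality gives
$$\mathbb E_y\mathsf k(x,y)^2=\sum_{j<r}(2j+1)L_j(x)^2\le e^4r^2.$$
It also gives $\mathbb E_y[\mathsf k(x,y)f(y)]=f(x)$ for every polynomial $f$ of degree less than $r$.

Let $M=\gamma|W|$, so that $m_l\le M\le n$. Regard $g$ as a function of the rescaled variable. By Campbell's formulas for Poisson sums,
$$\mathbb EP(s)=\mathbb E_y[\mathsf k(x,y)g(y)],\qquad\mathbb E\|P(s)-\mathbb EP(s)\|^2\le\frac{\sigma^2}M\,\mathbb E_y\mathsf k(x,y)^2\le\frac{55r^2\sigma^2}M.$$

The phases of $W$ and $Q$ lie in an interval of length at most $2\rho H\le1/(4\pi N)$. By Lemma 5 and Taylor's theorem, $g$ is within $2^{-r}\sigma$ of a polynomial of degree less than $r$ on this interval. The kernel reproduces that polynomial, so
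$$\|\mathbb EP(s)-g(s)\|\le(1+e^2r)2^{-r}\sigma\le9r\sigma/\sqrt M.$$
Adding the squared bias to the variance proves the claim. ∎

## D. Proof of Lemma 8

Let $Q_0\supseteq\dots\supseteq Q_J$ be the cells that contain $t$, with anchors $a_l$ and forecasts $G_l$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and define
$$D_l=\sup_{s\in Q_l}\|a_l-w_s^*\|_{L^2},\qquad E_l=\sup_{s\in Q_l}\|G_l(s)-\nabla F_s(a_l)\|_{L^2},\qquad\beta_l=\frac{12r}{\sqrt{m_l}}.$$
Then $D_0\le1$ and $E_0\le\beta_0$. For $l\ge1$, Lemmas 5–7 and the triangle inequality give
$$D_l\le\kappa D_{l-1}+\frac3\mu E_{l-1}+\nu h_l,\qquad E_l\le E_{l-1}+\beta_l(D_l+D_{l-1}). \tag{8}$$

Let $\bar E=\max_lE_l$, which is finite. Since $2\kappa h_{l-1}\le h_l$ and $\kappa\le1/2$, induction on the first inequality yields
$$D_l\le\kappa^l+2\nu h_l+6\bar E/\mu. \tag{9}$$
Substituting (9) into the second inequality gives
$$\bar E\le\beta_0+\sum_{l=1}^J\beta_l\big(2\kappa^{l-1}+4\nu h_{l-1}+12\bar E/\mu\big).$$
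We have $\sum_{l=1}^J\beta_l\le24r^2/\sqrt B\le\mu/24$, so the last term can be absorbed:
$$\bar E\le2\beta_0+8\rho\sum_{l=1}^J\beta_l(\kappa^l+\nu h_l). \tag{10}$$

It remains to pass from distances to risk. Write $a=a_J$, $G=G_J(t)$, $w=w_t$ and $w^*=w_t^*$. Smoothness and convexity give
$$e_t(w)\le\langle\nabla F_t(a),w-w^*\rangle+\tfrac12\|w-a\|^2.$$
Since $w=\Pi(a-G)$,
$$\langle G,w-w^*\rangle\le\tfrac12\big(\|a-w^*\|^2-\|w-w^*\|^2-\|w-a\|^2\big).$$
Combining these with Young's inequality gives $e_t(w)\le\frac12\|a-w^*\|^2+\frac12\|G-\nabla F_t(a)\|^2$. Hence $\mathbb Ee_t(w_t)\le\frac12(D_J^2+\bar E^2)$, and (5) follows from (9), (10) and $J\le2r$. ∎

## E. Proof of Theorem 9

The time before the first tree has length at most $1/\Gamma$ and contributes at most $1$ to the regret.

### E.1. Tracking trees

We claim that $\mathbb Ee_t(w_t)=\tilde O(1/(\gamma h_0))$. If the tree is empty, then $\gamma h_0<B$, and the claim follows from $e_t\le1$.

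Otherwise, both $\kappa^l$ and $\nu h_l$ are at most $h_l/h_0$. Each summand of (5) is then at most $2/(\gamma h_0)$. Maximality of $J$ gives $h_J<\rho B/\gamma$, so the first two terms of (5) total at most $2h_J/h_0\le2\rho B/(\gamma h_0)$. This proves the claim.

Since $1/h_0=\tilde O(N+1/T)$, the tree contributes $\tilde O(NT+1)$ to (1). Using tracking trees for every $T$ gives regret $\tilde O(NK)$.

### E.2. Periodic trees

We claim that $\mathbb Ee_t(w_t)=\tilde O(U+V)$, where
$$U=\frac1{\gamma CH}=\tilde\Theta\Big(\frac N{\Gamma T}\Big),\qquad V=\frac{\nu^2h_*^2}{1+\gamma ph_*}.$$
If the tree is empty, then $U>1/B$ and the claim is trivial. Otherwise $J\ge r$, and we bound the terms of (5) in turn.

- For $l\le r$, we have $\kappa^{2l}/m_l\le U$. For $l\ge r$, we have $\kappa^{2l}\le1/n\le U$.
- A persistent level has $\nu^2h_l^2/m_l=\nu^2h_l/(\gamma C)\le U$, because $\nu H\le1$.
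- A transient level is retained only if $\gamma ph_*\ge1$. It then has $\nu^2h_l^2/m_l\le\nu^2h_*/(\gamma p)\le2V$.
- If level $J+1$ would be persistent, then $h_J<\rho B/(\gamma C)$, so $\nu^2h_J^2\le h_J/H\le\rho BU$.
- If level $J+1$ would be transient, then $h_J\le\min\{h_*,\rho B/(\gamma p)\}$, so $\nu^2h_J^2\le\nu^2h_*h_J\le2\rho BV$.

This proves the claim. We use tracking trees for $T<12r$ and periodic trees afterwards. The total regret is $\tilde O(N+nV)$.

### E.3. Gradients and storage

At time $t$, the transient cells of level $l$ that are training have left endpoints in $(t,t+\rho ph_l]$. At most $p$ of them have any given residue modulo $\rho$. At most one persistent cell of a given level is training. An arrival therefore causes at most $2p\le q$ gradient evaluations.

A cell stores $O(r)$ vectors, and its forecast is evaluated by summing over its ancestors. There are at most $3r$ trees with at most $3r$ levels each. A level has at most $2\rho$ live cells in a tracking tree, and at most $2\rho/h_*$ in a periodic tree. For some $\Lambda_0=O(r^3\rho)$, the two versions thus store at most $\Lambda_0$ and $\Lambda_0/h_*$ vectors.

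Given $S\ge\Lambda_0/H$, let $h_*$ be the smallest admissible resolution with $h_*\ge\Lambda_0/S$. Then $h_*=\tilde\Theta(1/S)$ and $ph_*=\tilde\Theta(\min\{q/S,1/N\})$. Substituting these into $V$ gives the stated regret.

### E.4. Finite precision

After each update, round the updated vector to within Euclidean distance $n^{-10}$. Project iterates onto $\mathcal W$ when reading them. A step in Lemma 6 then adds at most $3n^{-10}$ to the squared distance. An arrival in Lemma 7 changes $P(s)$ by at most $e^2rn^{-10}$. Each window has a Poisson number of arrivals with mean at most $n$. Both inequalities in (8) thus gain an additive $\tilde O(n^{-4})$, which adds $\tilde O(1)$ to the regret.

Clip each coefficient vector at norm $n^{10}$. The norms of its increments have expected sum $O(r)$, and only $O(r^2)$ coefficient vectors affect a given $w_t$. By Markov's inequality, clipping changes $w_t$ with probability $\tilde O(n^{-10})$. This is harmless because $e_t\le1$.

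Every coordinate now fits in $b$ bits, and the index of a cell fits in $O(1)$ vectors. A cell that has received no sample takes its default values $a=a'$ and $P=0$, so no updates are needed between arrivals. ∎

## F. Proof of Lemma 10

Draw $\theta$ uniformly, and fix a cycle $[k,k+1)$. We consider two choices of a random variable $\mathcal Z$ that determines $w_t$ throughout this cycle. Information is measured in nats.

First, let $\mathcal Z$ consist of the learner's randomness, all arrival times, and all the variables in (ii). Mutual information is at most the average divergence from any reference law that does not depend on $\theta$. The chain rule therefore gives $I(\theta;\mathcal Z)\le n\iota$.

Second, let $\mathcal Z$ consist of the learner's randomness, its state at time $k$, and the arrival times and variables in (ii) from this cycle only. The state contributes at most $Sdb$. The new arrival times are independent of $\theta$, the randomness and the state. Hence $I(\theta;\mathcal Z)\le Sdb+\Gamma\iota$.

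By hypothesis, one of these choices has $I(\theta;\mathcal Z)\le md'/8$. Let $\pi_{ji}$ be the smallest probability of error in guessing $\theta_{ji}$ from $\mathcal Z$. By Fano's and Pinsker's inequalities and the independence of the signs,
$$\sum_{j,i}2\big(\tfrac12-\pi_{ji}\big)^2\le\sum_{j,i}I(\theta_{ji};\mathcal Z)\le I(\theta;\mathcal Z)\le\frac{md'}8.$$
The average of the $\pi_{ji}$ is thus at least $1/4$.

If the phase of $t$ is in $I_j$, each of the last $d'$ coordinates of $w_t$ that has the wrong sign is at least $\delta/\sqrt{d'}$ from its optimal value. Therefore
$$\mathbb Ee_t(w_t)\ge\frac18\mathbb E\|w_t-w_t^*\|^2\ge\frac{\delta^2}{8d'}\sum_i\pi_{ji}.$$
Integrating over the arcs shows that the cycle contributes at least $\Gamma\delta^2/3200$ to (1), on average over $\theta$. Summing over the $K$ cycles completes the proof. ∎

## G. Proof of Theorem 11

In both constructions, a sample at time $t$ contains a phase $u$ with density $\Phi(u-t)$, where
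$$\Phi(u)=\sum_{|k|\le N}\Big(1-\frac{|k|}{N+1}\Big)e^{2\pi\mathrm iku}=\frac{\sin^2(\pi(N+1)u)}{(N+1)\sin^2(\pi u)}$$
is the Fejér kernel. The rest of the sample depends on $t$ only through $u$, so $\mathcal D_t$ has $N$ harmonics. Since $\Phi(u)\le1/(4(N+1)u^2)$ on $[-1/2,1/2]$,
$$\Pr(|u-t|>\alpha)\le\frac1{2(N+1)\alpha}. \tag{11}$$
We take $\mathcal W$ to be the ball of radius $1/2$. We also use the fact that a random sign with mean $\pm\epsilon$ has divergence at most $\epsilon^2$ from a fair sign.

### G.1. Part (a)

Let $d'=d$ and $m=\max\{1,\lfloor(N+1)/8\rfloor\}$, so that $m\ge N/14$. Divide the circle into $m$ equal arcs, and let $j(u)$ be the index of the arc containing $u$. Given $u$, let $\xi\in\{\pm1\}^d$ have independent coordinates with mean $\epsilon\theta_{j(u)}$. Set
$$\ell(w;u,\xi)=\tfrac14\|w\|^2-\tfrac1{8\sqrt d}\langle\xi,w\rangle.$$
Assumption 1 holds if $\epsilon\le A$. If $m=1$, the distribution of $\xi$ is constant in time, and the assumption holds for every $\epsilon\le1$.

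The minimizer is $w_t^*=\frac\epsilon{4\sqrt d}\sum_j\Pr(j(u)=j)\,\theta_j$. When $t$ is in the middle half of arc $j$, that arc has probability at least $3/4$. This follows from (11), or trivially if $m=1$. So Lemma 10(i) holds with $\delta=\epsilon/8$. Revealing the whole sample gives (ii) with $\iota=d\epsilon^2$. We apply the lemma three times.

- Replacing $m$ by $1$ and taking $\epsilon^2=1/(8n)$ gives regret $\Omega(1)$.
- Taking $\epsilon^2=\min\{A^2,m/(8n)\}$ gives regret $\Omega(\min\{A^2n,N\})$.
- If $Sb\le N/224$, then $Sdb\le md/16$. Taking $\epsilon^2=\min\{A^2,m/(16\Gamma)\}$ gives regret $\Omega(\min\{A^2n,NK\})$.

### G.2. The construction for parts (b) and (c)

Let $d'=d-2N\ge d/2$, and write $w=(x,y)\in\mathbb R^{2N}\times\mathbb R^{d'}$. Identify $\mathbb R^{2N}$ with $\mathbb C^N$, and define
$$c(u)=\frac1{\sqrt N}\big(e^{2\pi\mathrm iku}\big)_{k=1}^N,\qquad x_t=\frac A4\,\mathbb E\,c(u)=\frac A{4\sqrt N}\Big(\big(1-\tfrac k{N+1}\big)e^{2\pi\mathrm ikt}\Big)_{k=1}^N.$$

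**Separation of the curve.** For $\Delta=|t-s|\le1/2$, we claim that
$$\tfrac A{12}\min\{1,N\Delta\}\le\|x_t-x_s\|\le2AN\Delta. \tag{12}$$
The upper bound follows by differentiating. For the lower bound, let $N'=\lceil N/2\rceil$. The first $N'$ weights are at least $1/2$, so
$$\|x_t-x_s\|^2\ge\frac{A^2}{16N}\sum_{k=1}^{N'}\sin^2(\pi k\Delta).$$
If $N'\Delta\le1/2$, then $\sin(\pi k\Delta)\ge2k\Delta$, and the sum is at least $N^3\Delta^2/6$. Otherwise, the formula for the Dirichlet kernel gives $\sum_{k=1}^{N'}\cos(2\pi k\Delta)\le1/(4\Delta)\le N'/2$. The sum is then at least $N'/4\ge N/8$. This proves (12).

Let $\lambda=AN/(25m)$ and $o_j=(x_{j/m},0)$ for $j=1,\dots,m$. Since $m\ge N$, (12) shows that the balls of radius $\lambda$ around the points $o_j$ are disjoint.

**The loss.** Fix a smooth radial function $\psi$, with a profile independent of $d$, that equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. Choose an absolute constant $c_0\in(0,1/16]$ such that, for every unit vector $\mathbf e$, the gradient and Hessian of $v\mapsto c_0\psi(v)\langle\mathbf e,v\rangle$ have norm at most $1/4$.

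A sample is $z=(u,\zeta,\xi_1,\dots,\xi_m)$, where $\zeta\sim\mathcal N(0,I_d/d)$ is independent of the rest. Call row $j$ *active* if $|u-j/m|\le2/N$. At most $5m/N$ rows are active. Given $u$, the active rows $\xi_j\in\{\pm1\}^{d'}$ have independent entries with mean $\epsilon\theta_j$, and the other rows are zero. Define
$$\ell(w;z)=\frac14\|w\|^2-\frac A8\langle c(u),x\rangle-\frac18\langle\zeta,w\rangle-c_0\lambda\sum_{j=1}^m\psi\Big(\frac{w-o_j}\lambda\Big)\frac{\langle\xi_j,y\rangle}{\sqrt{d'}}. \tag{13}$$

The summands have disjoint supports. By scaling, the last term has gradient norm at most $\lambda/4$ and Hessian norm at most $1/4$. So the Hessian of $\ell$ has eigenvalues in $[1/4,3/4]$. On $\mathcal W$, the gradient has $L^2$ norm at most $\frac14+\frac18+\frac18+\frac14<1$. The mean gradient stays within $A/8+\lambda/2\le A$ of its time average. Assumption 1 therefore holds.

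**The minimizer.** Let $I_j=\{t:|t-j/m|\le1/(200m)\}$, and let $t\in I_j$. By (12), $\|x_t-x_{j/m}\|\le\lambda/4$. By (11) with $\alpha=1/N$, row $j$ is active with some probability $\omega\ge1/2$.

On the ball of radius $\lambda/2$ around $o_j$, the risk $F_t$ coincides with a quadratic whose stationary point is
$$\big(x_t,\;2c_0\lambda\epsilon\omega\,\theta_j/\sqrt{d'}\big).$$
This point is within $3\lambda/8$ of $o_j$ and has norm less than $1/2$. By convexity it is $w_t^*$. So Lemma 10(i) holds with $\delta=c_0\lambda\epsilon$.

### G.3. Part (b)

At each arrival, reveal $u$ and $\zeta$. For each query, also reveal the row whose ball contains the query point, if there is one. These data determine the answers. If $q=\infty$, reveal all rows.

At most $\min\{q,5m/N\}$ distinct active rows are revealed. Given $\theta$ and everything revealed earlier, each has divergence at most $d'\epsilon^2$ from a uniform row. So Lemma 10(ii) holds with $\iota=d'\epsilon^2\min\{q,5m/N\}$.

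Since $m\ge32Sb$ and $d\le2d'$, we have $Sdb\le md'/16$. The choice
$$\epsilon^2=\frac1{80\,\big(1+\Gamma\min\{q/m,\,1/N\}\big)}$$
gives $\Gamma\iota\le md'/16$. Lemma 10 yields regret $\Omega(n\lambda^2\epsilon^2)$, which is (b).

### G.4. Part (c)

Take $\epsilon=1$, and reveal $u$ together with the one queried gradient. Given $u$ and $\theta$, this gradient is Gaussian with covariance $I_d/(64d)$. Deleting the last term of (13) gives a reference law that does not depend on $\theta$, and moves the mean by at most $\lambda/4$. Hence Lemma 10(ii) holds with
$$\iota=32d(\lambda/4)^2\le4d'\lambda^2\le\frac{d'A^2N^2}{150\,m^2}.$$
If $m^3\ge A^2N^2n$, then $n\iota\le md'/8$. If $m^3\ge A^2N^2\Gamma$ and $m\ge32Sb$, then $Sdb+\Gamma\iota\le md'/8$. In either case Lemma 10 gives regret $\Omega(n\lambda^2)$. ∎

**Remark.** The samples in (13) contain many rows, but the need for growing storage does not depend on this. Take $N=A=1$ and $m=\lceil32Sb\rceil$. Keep one uniformly chosen row in each sample and set the others to zero, so that a sample consists of $O(d)$ numbers. Then $\delta=c_0\lambda\epsilon/m$, and $\iota=d'\epsilon^2$ even for $q=\infty$. With $\epsilon^2=\min\{1,m/(16\Gamma)\}$, Lemma 10 still gives regret $\tilde\Omega(K/S^3)$ for $1\le S\le\Gamma$.

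## H. Proof of Theorem 3

### H.1. Three baselines

Consider projected SGD with step sizes $1/(\mu i)$, run on the arrivals $t_1<t_2<\cdots$ in a fixed set of times. For any fixed $\bar w\in\mathcal W$, the analysis of Hazan et al. (2007) gives, conditionally on the arrival times,
$$\mathbb E\big[F_{t_i}(v_i)-F_{t_i}(\bar w)\big]\le\frac{\mu(i-1)}2\mathbb E\|v_i-\bar w\|^2-\frac{\mu i}2\mathbb E\|v_{i+1}-\bar w\|^2+\frac1{2\mu i}.$$
The sum telescopes, so the expected regret against $\bar w$ is $\tilde O(1)$. The run stores one vector and one counter. Rounding as in Appendix E.4 and capping the counter at $n^{10}$ add $O(1)$.

Suppose next that $\bar w$ minimizes a $\mu$-strongly convex function $\bar F$ on $\mathcal W$, and that $\|\nabla F_t-\nabla\bar F\|\le\alpha$ on $\mathcal W$. Then
$$e_t(\bar w)\le\alpha\|\bar w-w_t^*\|-\frac\mu2\|\bar w-w_t^*\|^2\le\frac{\alpha^2}{2\mu}.$$
We take $\bar F$ to be either the time average of $F_t$, or the risk at one time in a block, in which case (6) bounds $\alpha$. This gives three learners with $q=1$.

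- **Ignoring time.** One run on all the data has regret $\tilde O(1+A^2n)$.
- **Tracking.** Restarting after each interval of length $h$ gives regret $\tilde O(1+K/h+n(ANh)^2)$. The best $h$ gives $\tilde O(1+(ANK)^{2/3}n^{1/3})$.
- **Pluralistic.** One run for each of $m$ equal arcs gives regret $\tilde O(m+n(AN/m)^2)$. Taking $m=\min\{\lfloor S/2\rfloor,\lceil(A^2N^2n)^{1/3}\rceil\}$ gives $\tilde O(1+(AN)^{2/3}n^{1/3}+n(AN/S)^2)$.

### H.2. Two or more gradients

The upper bounds in (2) and (3) follow by choosing the better of Theorem 9 and the first baseline. The lower bound in (2) follows from Theorem 11(a) and from Theorem 11(b) with $m=\lceil32Sb\rceil$. The lower bound in (3) follows from Theorem 11(a) once $\Lambda\ge224b$.

### H.3. One gradient

The best of the three baselines gives the upper bound in (4). For the lower bound, apply Theorem 11(c) with
$$m=\big\lceil\max\{N,(A^2N^2n)^{1/3}\}\big\rceil\qquad\text{and with}\qquad m=\big\lceil\max\{N,(A^2N^2\Gamma)^{1/3},32Sb\}\big\rceil.$$
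Together with Theorem 11(a), this shows that $\mathcal R_1(S)$ is
$$\tilde\Omega\Big(1+\min\big\{A^2n,\,(AN)^{2/3}n^{1/3}\big\}+\min\big\{A^2n,\,(ANK)^{2/3}n^{1/3},\,n(AN/S)^2\big\}\Big).$$
The sum of the two minima is at least the minimum in (4). ∎
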